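# Beating the Square-Root Rate in Random Wireless Networks with Closed-Loop Dual Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sum-rate maximization under ergodic minimum-rate requirements and ask how many time slots policy switching needs in a large network. The error is the expected per-user loss in a score that equals the sum-rate minus a fixed linear penalty on rate shortfalls. Dual descent has error $O(T^{-1/2})$ after $T$ slots. We prove faster rates for random networks when the dual problem is re-solved in every slot for corrected requirements. We assume bounded mean rates and sub-Gaussian fading noise that is independent across slots and receivers. The error of the re-solving step enters additively, and no smoothness, strong convexity or nondegeneracy is needed. For power control in planar networks of fixed density with path-loss exponent above three, a common requirement, and truncated log-normal shadowing on the direct links, the error is $\tilde O(T^{-3/5})$, uniformly in the number of users $N$. With independent requirements of bounded density, it is $\tilde O(T^{-2/3})$ on such networks and $\tilde O(N^{1/3}/T)$ on arbitrary networks. Examples show that $T^{-1/2}$ cannot be improved uniformly in $N$ if either the randomness or the geometry is dropped. Whether the planar exponents are optimal remains open.

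## I. Introduction

Ergodic resource allocation is usually carried out in the dual domain. Dual gradient descent (DGD) [1] and drift-plus-penalty control [2] maximize a Lagrangian in each slot and adjust the multipliers by the observed constraint slack. Learning methods parametrize the allocation with a graph neural network [3], and state-augmented methods give that network the multipliers as inputs [4], [5]. Recent work treats link scheduling [6], generative sampling of allocations [7], and transfer across network sizes [8].

Because rates are not concave in the transmit powers, an optimal policy generally switches among allocations and meets its requirements only after a transient. Uslu, NaderiAlizadeh, Eisen and Ribeiro [9] shorten this transient by initializing DGD with a learned regression of the optimal multipliers. In their experiments the transient is roughly halved, and the trained policies transfer from 100 to 400 users. This raises the question of whether dual regression can improve the *order* of convergence in a way that survives as the network grows.

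To our knowledge, the best previous rate that is uniform in $N$ for these nonconvex problems is $T^{-1/2}$. Faster results depend on the individual instance:

- The rates $T^{-1}$ and $T^{-2/3}$ of [10], and the learning-aided bounds of [11], require a unique multiplier and a growth condition on the dual function.
- The excursion bound of [9] assumes local smoothness and strong convexity. With finitely many power levels the dual function is piecewise linear, so it is not strongly convex.
- In revenue management, re-solving gives bounded or polylogarithmic regret [12]–[15], for a fixed number of constraints and with instance-dependent constants.

In this paper, we place the dual regressor inside the control loop and show that the randomness of the network can replace these regularity conditions. Under the bounded-rate and fading assumptions stated below, exact re-solving gives the following per-user errors. The spatial models have fixed density and path-loss exponent $\gamma$.

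| Network | Source of randomness | Error after $T$ slots |
|---|---|---|
| Plane, $\gamma>3$ | truncated log-normal shadowing, common requirement | $O((\ln T/T^2)^{3/10})$ |
| Plane, $\gamma>3$ | independent requirements of bounded density | $O((\ln T/T^2)^{1/3})$ |
| Line, $\gamma>2$ | independent requirements of bounded density | $O((\ln T)^{3/2}/T)$ |
| Arbitrary | independent requirements of bounded density | $O(((N\ln 2N)^{1/3}+\ln T)/T)$ |

The first row is the type of random network simulated in [9]. No hidden constant depends on $N$, and one algorithm attains all four bounds without a tuned step size.

The main difficulty is that a policy switch can change all $N$ rates together, in a direction that depends on the random network. Averaging over the network does not control such a direction. Our main tool, Lemma 3, uses the fact that the optimal value is flat along these directions and shows that Gaussian smoothing extends this flatness a short distance backward.

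Several ingredients are borrowed. The correction rule is the self-adjusting form of re-solving [12], [13]. Averaging over perturbed data is the viewpoint of smoothed analysis [16], [17], and combining convexity with random local parameters goes back to Aizenman and Wehr [18]. Our smoothing scale was suggested by Banaszczyk's vector balancing theorem [19], which we do not use. Shifted grid partitions are due to [20], and Hadamard matrices give lower bounds for sparse convex combinations in [21].

Section II formulates the problem and Section III gives the algorithm. Section IV contains the general convergence results. Section V applies them to power control and presents lower bounds. Section VI concludes, and the remaining proofs are in the Appendices.

## II. Resource Allocation Problem

### A. Network Setup

A network of $N$ users has a large-scale configuration $\mathbf H$ and rate requirements $f\in[0,1]^N$. The pair $(\mathbf H,f)$ is drawn once and is known to the controller. An allocation $p$ in a compact set $\mathcal P$ yields ergodic rates $r(\mathbf H,p)\in[0,1]^N$, continuous in $p$.

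In slot $t=0,1,\dots$ the controller chooses $p_t$ without seeing the current fast fading. It then observes the rates
$$x_t=r(\mathbf H,p_t)+\xi_t ,$$
where the fading noise $\xi_t$ has conditional mean zero. Let $\mathcal R$ be the convex hull of $r(\mathbf H,\mathcal P)$. We suppress $\mathbf H$ from now on and take all selections to be measurable.

### B. Dual Problem and Error Criterion

A large random network may contain clusters whose requirements cannot be met. We therefore cap the multipliers at a constant $\Lambda\ge1$, which amounts to penalizing shortfalls linearly. For $y\in\mathbb R^N$, define the score and its optimal value by
$$J(x;y)=\mathbf 1^\top x-\Lambda\|(y-x)_+\|_1,\qquad \Phi(y)=\max_{\rho\in\mathcal R}J(\rho;y).$$
Let $\mathcal L(p,\lambda;y)=\mathbf 1^\top r(p)+\lambda^\top(r(p)-y)$ and $g(\lambda;y)=\max_p\mathcal L(p,\lambda;y)$. The minimax theorem gives
$$\Phi(y)=\min_{\lambda\in[0,\Lambda]^N}g(\lambda;y).\tag{1}$$
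Hence $\Phi$ is concave, with slopes in $[-\Lambda,0]$ in each coordinate. We write $\lambda^\star(y)$ for a minimizer in (1).

With $\bar x=\frac1T\sum_{t<T}x_t$, the error of a policy is
$$\mathcal E_T=\frac1N\,\mathbb E\big[\Phi(f)-J(\bar x;f)\big].\tag{2}$$
The expectation includes the draw of $(\mathbf H,f)$. By (1), $\Phi(f)\ge\mathbb E[\mathbf 1^\top\bar x+\lambda^\star(f)^\top(\bar x-f)\mid\mathbf H,f]$, and therefore
$$\mathcal E_T\ge\frac1N\,\mathbb E\sum_i\big(\Lambda-\lambda_i^\star(f)\big)(f_i-\bar x_i)_+ .$$
Suppose the constrained time-sharing problem almost surely has an optimal multiplier in $[0,\Lambda-1]^N$. Then $\Phi(f)$ is its optimal sum-rate, and $\mathcal E_T$ bounds both the expected optimality gap and the expected constraint violation per user.

### C. Dual Gradient Descent

DGD plays a maximizer of $\mathcal L(\cdot,\lambda_t;f)$ and projects $\lambda_t-\eta(x_t-f)$ onto $[0,\Lambda]^N$ to obtain $\lambda_{t+1}$. For noise of bounded variance, the standard regret bound for projected gradient descent [22] gives
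$$\mathcal E_T=O\big(\eta+1/(\eta T)\big)\tag{3}$$
uniformly in $N$. The best choice of $\eta$ makes this $O(T^{-1/2})$.

## III. State-Augmented Allocation with Closed-Loop Dual Regression

### A. Planners

A *planner* maps $(\mathbf H,y)$ to a distribution $\mu$ on $\mathcal P$. Its planned rates are $\rho=\mathbb E_\mu r(p)$, and its planning error is $\Delta=\Phi(y)-J(\rho;y)\ge0$. An exact planner computes $\lambda^\star(y)$ and randomizes suitably among the Lagrangian maximizers for that multiplier.

A dual regressor that outputs $\lambda\in[0,\Lambda]^N$, followed by a randomized state-augmented policy that outputs $\mu$, is a planner. By (1), its error satisfies
$$\Delta\le\big[g(\lambda;y)-\mathbb E_\mu\mathcal L(p,\lambda;y)\big]+\sum_i\big[\lambda_i(\rho_i-y_i)_++(\Lambda-\lambda_i)(y_i-\rho_i)_+\big].$$
The first term is the Lagrangian suboptimality of the policy. The second is a complementary slackness residual.

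### B. Closed-Loop Execution

Set $y_0=f$. In slot $t$, call the planner at $y_t$ to obtain $\mu_t$ and $\rho_t$, draw $p_t\sim\mu_t$, and observe the deviation $e_t=x_t-\rho_t$. Then update the target in one of two ways.

*Known horizon $T$.* Spread the deviation over the remaining slots:
$$y_{t+1}=y_t-\frac{e_t}{T-t-1},\qquad t\le T-2.\tag{4}$$

*No horizon.* Fix a memory length $m$ and set
$$y_{t+1}=y_t-\frac{y_t-f+e_t}{m}.\tag{5}$$

Both rules have the form
$$y_{t+1}=(1-\omega)(y_t-\alpha_te_t)+\omega f.\tag{6}$$
Rule (4) has $\omega=0$ and $\alpha_t=1/(T-t-1)$. Rule (5) has $\omega=1/m$ and $\alpha_t=1/(m-1)$.

We call the planner *$\epsilon$-accurate* if $\mathbb E\Delta_t\le\epsilon N$ in every slot. Accuracy is thus needed only on average and only along the algorithm's own roll-outs.

**Remark 1.** A planner does more than maximize one Lagrangian, since it also supplies switching probabilities and planned rates. It can be built from a Lagrangian maximizer. Clip $y$ to $[0,1]^N$, which leaves $\Delta$ unchanged, simulate $O(\epsilon^{-2})$ noiseless DGD steps, and take the uniform distribution on the resulting allocations. Our results count channel slots and make no claim about computation or training cost.

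## IV. Convergence

Throughout, $z$ is a standard Gaussian vector independent of everything else.

### A. Preliminaries

**Assumption 1 (Fading).** There is $\sigma\ge0$ such that, conditionally on $(\mathbf H,f)$, the past and $p_t$, the noise satisfies $\mathbb EF(\xi_t)\le\mathbb EF(\sigma z)$ for every convex $F$.

This holds when the coordinates of $\xi_t$ are conditionally independent, centered and uniformly sub-Gaussian (see Appendix E).

**Assumption 2 (Average curvature).** There are $\kappa>0$ and $\beta\in[1,2]$ such that, for all $a>0$,
$$\mathbb E[\Phi(f)-\Phi(f+az)]\le\kappa Na^\beta .$$

Assumption 2 always holds with $\beta=1$. The next lemma shows that local randomness gives a larger exponent, however the users interact.

**Lemma 1.** *In each case below, Assumption 2 holds with $\kappa$ depending only on $\Lambda$ and the stated constants.*

*(a) If each $f_i$ has conditional density at most $\kappa_0$ given $\mathbf H$ and $(f_j)_{j\ne i}$, then $\beta=2$.*

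*(b) Suppose that $f_i\ge f_{\min}>0$ and that $\mathbf H$ includes parameters $\theta_i$ in a compact interval $I$, where $\theta_i$ affects only $r_i$. Suppose that $\theta_i$ has conditional density at most $\kappa_0$ given $f$ and the rest of $\mathbf H$. Suppose also that $r_i$ is convex and $C^2$ in $\theta_i$, with $c\,r_i\le\partial r_i/\partial\theta_i\le1$ for a constant $c>0$. Then $\beta=3/2$. If in addition $r_i$ is proportional to $e^{\theta_i}$, then $\beta=2$.*

*Proof.* See Appendix A.

Geometry enters through the cost of splitting the network into blocks.

**Definition 1 (Cut loss).** A number $\Gamma(n)$ is a *cut loss at size $n$* if the following objects exist, possibly depending on $\mathbf H$: a partition of the users into blocks $B$ of at most $n$ users, and concave functions $\Psi_B:\mathbb R^B\to\mathbb R$ that are $\Lambda$-Lipschitz in the $\ell_1$ norm, such that
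$$\mathbb E\sup_y\Big|\Phi(y)-\sum_B\Psi_B(y_B)\Big|\le N\,\Gamma(n).$$

Every network has $\Gamma(N)=0$. The partition is used only in the analysis.

### B. Flatness along Policy Switches

Write $e_t=u_t+\xi_t$, where $u_t=r(p_t)-\rho_t\in[-1,1]^N$ is the switching noise. Adding this noise to the target costs at most the planning error.

**Lemma 2.** *If $p\sim\mu$ and $u=r(p)-\rho$, then $\Phi(y)-\mathbb E_\mu\Phi(y+u)\le\Delta$.*

*Proof.* We have $\Phi(y+u)\ge J(r(p);y+u)=\mathbf 1^\top r(p)-\Lambda\|(y-\rho)_+\|_1$. The right side has mean $J(\rho;y)$. ∎

The algorithm moves along $-u$ instead, and $\Phi$ may have a kink immediately in that direction. The next lemma controls this backward step after smoothing.

**Lemma 3 (Backward flatness).** *Let $\psi:\mathbb R^n\to\mathbb R$ be concave and $\Lambda$-Lipschitz in the $\ell_1$ norm. Let $u\in[-1,1]^n$ be a centered random vector independent of $z$. If $0<\alpha\le\tau\le1/2$ and $a^2\ge128\,n\tau^2\ln(1/\tau)$, then*
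$$\mathbb E[\psi(az)-\psi(az-\alpha u)]\le\frac{2\alpha^2}{\tau}\Big(\mathbb E[\psi(0)-\psi(u)]+\mathbb E[\psi(0)-\psi(2az)]+\Lambda n\tau\Big).$$

*Proof.* See Appendix B.

The coordinates of $u$ may be arbitrarily dependent. We use Lemma 3 to control the value lost through the movement of the target,
$$\ell_t=\frac1N\,\mathbb E[\Phi(f)-\Phi(y_t)].$$

**Proposition 1.** *Let Assumptions 1 and 2 hold, and run (6) with an $\epsilon$-accurate planner. Fix $n$, $t$ and $\tau\in(0,1/2]$ with $\alpha_j\le\tau$ for all $j<t$. Then there are numbers $M_j\ge\ell_j$, $0\le j\le t$, such that*
$$M_0\le\kappa\big(128\,n\tau^2\ln(1/\tau)+\sigma^2\tau\big)^{\beta/2}+4\Gamma(n)+\epsilon+\Lambda\tau,$$
$$M_{j+1}\le(1-\omega)\,e^{9\alpha_j^2/\tau}M_j+\omega M_0 .$$

*Proof.* See Appendix C.

### C. Convergence Rates

For $k\ge2$, define
$$U(k)=k^{-\beta/2}+\inf_{n\ge1}\Big\{\Big(\frac{n\ln k}{k^2}\Big)^{\beta/2}+\Gamma(n)\Big\}.\tag{7}$$
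The three terms account for fading, switching within blocks, and interaction between blocks. In this subsection, $C$ depends only on $\Lambda$, $\sigma$ and $\kappa$.

**Theorem 1 (Known horizon).** *Under Assumptions 1 and 2, rule (4) with an $\epsilon$-accurate planner satisfies*
$$\mathcal E_T\le C\epsilon+\frac CT\Big(1+\sum_{k=2}^T\min\{U(k),k^{-1/2}\}\Big).$$

**Corollary 1 (Arbitrary networks).** *If moreover $\beta=2$, as in Lemma 1(a), then for $T\ge2$,*
$$\mathcal E_T\le C\epsilon+C\,\frac{(N\ln2N)^{1/3}+\ln T}{T}.$$

**Theorem 2 (Every time window).** *Under Assumptions 1 and 2, run rule (5) with $m\ge80$ and an $\epsilon$-accurate planner. Then the error (2), computed on any fixed window of $W$ consecutive slots, is at most*
$$C\big(\epsilon+U(m)+\sqrt m/W\big).$$

*Proofs.* See Appendix D.

## V. Optimal Power Control in Random Networks

### A. Spatial Model

Let $d\in\{1,2\}$. The transmitter positions $X_1,\dots,X_N$ are independent and uniform in a cube of volume $N/\zeta$ in $\mathbb R^d$, where the density $\zeta$ is fixed. Let $G_{ji}$ be the large-scale gain from transmitter $j$ to receiver $i$, normalized so that the noise power and the maximum transmit power equal one.

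We assume that $G_{ii}=e^{\theta_i}$, with $\theta_i$ in a fixed interval $I=[\theta_-,\theta_+]$, and that
$$\mathbb E[G_{ji}\mid X_1,\dots,X_N]\le C_0(1+|X_i-X_j|)^{-\gamma}\quad(j\ne i),\qquad\gamma>d+1.\tag{8}$$
Condition (8) holds for links of bounded length, a bounded path-gain law with far-field exponent $\gamma$, and independent log-normal shadowing. The cross gains need not be truncated.

Each power $p_i$ lies in a fixed compact subset of $[0,1]$, which may be finite. The rate in a slot is
$$x_i=c_0\ln\Big(1+\frac{p_iG_{ii}\,h_{ii}}{1+\sum_{j\ne i}p_jG_{ji}\,h_{ji}}\Big),\qquad c_0=\frac1{\ln(1+e^{\theta_+})}.$$
The Rayleigh fading powers $h_{ji}$ are independent unit-mean exponentials, redrawn in every slot. The constant $c_0$ ensures that $r_i\le1$.

**Lemma 4.** *In this model, with constants independent of $N$, the following hold.*

*(i) Assumption 1 holds, and $r_i$ satisfies the convexity and derivative conditions of Lemma 1(b).*

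*(ii) $\Gamma(n)=Cn^{-1/d}$ is a cut loss for every $n$.*

*(iii) Planning exactly within each block of that partition, ignoring all other blocks, is $2\Gamma(n)$-accurate.*

*Proof.* See Appendix E.

### B. Size-Independent Rates

**Theorem 3.** *Consider the model of Section V-A under rule (4) with an $\epsilon$-accurate planner. The following bounds hold for all $N\ge1$ and $T\ge2$, with $C$ independent of $N$, $T$ and $\epsilon$.*

*(a) Let $d=2$ and $f=f_{\min}\mathbf 1$ with $f_{\min}>0$. Suppose each $\theta_i$ has conditional density at most $\kappa_0$ given the rest of $\mathbf H$, as under independent truncated log-normal shadowing. Then*
$$\mathcal E_T\le C\epsilon+C(\ln T/T^2)^{3/10}.$$

*(b) Suppose the requirements are independent of each other and of $\mathbf H$, with densities at most $\kappa_0$. Then*
$$\mathcal E_T\le C\epsilon+C(\ln T/T^2)^{1/3}\quad(d=2),\qquad\mathcal E_T\le C\epsilon+C(\ln T)^{3/2}/T\quad(d=1).$$

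*Proof.* See Appendix E.

By Lemma 4(iii), the planar rates are attained by planning separately in cells of side $O(T^{2/3})$, whatever the size of the network.

Theorem 2 gives a corresponding gain when there is no horizon. In the plane, with $\epsilon\le\delta$, a long-run error $O(\delta)$ comes with a transient term $\tilde O(\delta^{-5/6})/W$ in case (a) and $\tilde O(\delta^{-3/4})/W$ in case (b). The transient term in (3) is $\delta^{-1}/W$.

### C. Lower Bounds

The next result shows that both randomness and geometry are needed, and that initialization alone has limited effect.

**Proposition 2.** *The following hold for a constant $c>0$ and all sufficiently large $T$.*

*(a) For a single Rayleigh link with a fixed gain and a suitable fixed requirement, every policy has $\mathcal E_T\ge c/\sqrt T$.*

*(b) In the general model of Section II, there is an instance with $N\le16T^2$, no fading, and independent requirements uniform on $[0.45,0.55]$, for which every policy has $\mathcal E_T\ge c/\sqrt T$.*

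*(c) There is a two-user instance satisfying Assumption 1 and the condition of Lemma 1(a) on which DGD, with any constant step $\eta\in(0,1]$, has $\mathcal E_T\ge cT^{-1/2}$ when started at zero and $\mathcal E_T\ge cT^{-2/3}$ when started at $\lambda^\star(f)$. On this instance every policy has $\mathcal E_T\ge c/T$.*

*Proof.* See Appendix F.

On the instance of part (c), rule (4) with exact planning has error $O(\ln T/T)$. Part (b) shows that the exponent $1/3$ of $N$ in Corollary 1 cannot be lowered below $1/4$.

## VI. Conclusion

We showed that accurate re-solving of the dual problem beats the square-root rate in random planar networks of every size, without regularity assumptions on the dual function. The gain comes from local randomness, from the low cost of cutting a planar network, and from the flatness of the optimal value along policy switches. Our bounds are in expectation and are averaged over users. We have not shown that the planar exponents $3/5$ and $2/3$ are optimal, and the gap between $N^{1/4}$ and $N^{1/3}$ for arbitrary networks remains.

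## Appendix A: Proof of Lemma 1

We add the coordinates of $az$ to $f$ one at a time. At step $i$, let $V$ be $\Phi$ as a function of its $i$th argument, with the other arguments frozen at their current values. Put $\delta=a|z_i|$. By the symmetry of $z_i$, the expected decrease at this step is $\frac12\mathbb ES$, where
$$S=2V(f_i)-V(f_i+\delta)-V(f_i-\delta).$$
It suffices to prove $\mathbb E[S\mid z]\le C\delta^\beta$.

*Part (a).* The function $V$ does not depend on $f_i$. The measure $\nu=-V''$ is nonnegative with mass at most $\Lambda$, and $S=\int(\delta-|f_i-w|)_+\,\nu(dw)$. Integrating over $f_i$ gives at most $\kappa_0\Lambda\delta^2$.

*Part (b).* Condition on everything except $\theta=\theta_i$. For a distribution $\mu$ on $\mathcal P$, let $R(\theta,\mu)$ be the planned rate of user $i$. Let $W(\mu)$ be the score of the other users, which does not depend on $\theta$. By the minimax theorem,
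$$V(y)=\min_{0\le\lambda\le\Lambda}[G(\theta,\lambda)-\lambda y],\qquad G(\theta,\lambda)=\max_\mu\,[W(\mu)+(1+\lambda)R(\theta,\mu)].$$
The functions being maximized are uniformly Lipschitz on $I\times[0,\Lambda]$. Hence $G$ is a uniform limit of finite soft maxima
$$s\ln\sum_j\exp\big([W(\mu_j)+(1+\lambda)R(\theta,\mu_j)]/s\big),\qquad s>0.$$
Uniform convergence of $G$ implies uniform convergence of $V$. We may therefore assume that $G$ is such a soft maximum, provided that our bound does not depend on $s$ or on the $\mu_j$.

Let $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to the softmax weights on $j$. Put $\bar R=\langle R\rangle=\partial_\lambda G$ and $Q=(1+\lambda)\partial_\theta R$. Differentiating, and using the convexity of $R$ in $\theta$, we obtain
$$\partial_\lambda\bar R=\frac{\operatorname{Var}R}{s},\qquad\partial_\theta\bar R=\langle\partial_\theta R\rangle+\frac{\operatorname{Cov}(R,Q)}{s},\qquad\partial^2_\theta G\ge\frac{\operatorname{Var}Q}{s}.$$
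Since $\partial_\theta R\ge cR$, the Cauchy–Schwarz inequality gives
$$c\bar R\le\partial_\theta\bar R+\big(\partial_\lambda\bar R\cdot\partial_\theta^2G\big)^{1/2}.\tag{9}$$

As $\bar R$ is nondecreasing in $\lambda$, we have $V(y)=G(\theta,0)-\int_0^\Lambda(y-\bar R)_+\,d\lambda$. Hence $S=\int_0^\Lambda(\delta-|\bar R-f_i|)_+\,d\lambda$, and
$$\int_IS\,d\theta\le\delta|\Omega|,\qquad\Omega=\{(\theta,\lambda)\in I\times[0,\Lambda]:|\bar R-f_i|<\delta\}.$$
Apply the fundamental theorem of calculus to $\bar R$ clipped to $[f_i-\delta,f_i+\delta]$, and to $\partial_\theta G\in[0,1+\Lambda]$. This gives
$$\int_\Omega\partial_\theta\bar R\le2\delta\Lambda,\qquad\int_\Omega\partial_\lambda\bar R\le2\delta|I|,\qquad\int_\Omega\partial^2_\theta G\le\Lambda(1+\Lambda).$$

If $\delta\le f_{\min}/2$, then $\bar R\ge f_{\min}/2$ on $\Omega$. Integrating (9) over $\Omega$ and applying Cauchy–Schwarz again yields $|\Omega|\le C\sqrt\delta$. For larger $\delta$, the same bound follows from $|\Omega|\le\Lambda|I|$. Thus $\mathbb E[S\mid z]\le C\kappa_0\delta^{3/2}$.

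If $r_i$ is proportional to $e^\theta$, then $Q=(1+\lambda)R$ and the covariance is nonnegative. The square root in (9) can then be dropped, which gives $|\Omega|\le C\delta$. ∎

## Appendix B: Proof of Lemma 3

Put $F=-\psi$ and $K=\sqrt{2\ln(1/\tau)}\ge1$. For a fixed value of $u$, define
$$\varphi(x)=\mathbb E_zF(xu+az),\qquad B(x)=\varphi(x)-\varphi(0)-x\varphi'(0).$$

Suppose $u\ne0$ and let $s=a/\|u\|_2$, so that $s\ge8K\tau$. Split $z$ into its component along $u$ and an orthogonal part $z_\perp$. Then $\varphi$ is the convolution of $q(x)=\mathbb EF(xu+az_\perp)$ with the $\mathcal N(0,s^2)$ density $\pi_s$. The function $q$ is convex and $\Lambda n$-Lipschitz. Hence $\nu=q''$ is a nonnegative measure of mass at most $2\Lambda n$, and
$$\varphi''(x)=\int\pi_s(x-w)\,\nu(dw).$$

Let $x,x'\in[-\tau,\tau]$. If $|x-w|\le Ks$, then
$$\frac{\pi_s(x-w)}{\pi_s(x'-w)}\le\exp\Big(\frac{2\tau K}{s}+\frac{2\tau^2}{s^2}\Big)\le e^{1/4+1/32}<2.$$
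Otherwise, $\pi_s(x-w)\le e^{-K^2/2}/s=\tau/s\le1/8$. It follows that
$$\max_{[-\tau,\tau]}\varphi''\le2\min_{[-\tau,\tau]}\varphi''+\Lambda n.$$

Taylor's theorem gives $B(-\alpha)\le\frac{\alpha^2}2\max\varphi''$ and $B(\tau)\ge\frac{\tau^2}2\min\varphi''$. Since $B$ is convex and $B(0)=0$, we also have $B(\tau)\le2\tau B(1/2)$. Combining these bounds,
$$B(-\alpha)\le\frac{4\alpha^2}{\tau}B(1/2)+\frac{\alpha^2\Lambda n}{2}.\tag{10}$$
This also holds when $u=0$.

Now average over $u$. The derivative $\varphi'(0)$ is linear in $u$, so its mean is zero. Thus $\mathbb EB(-\alpha)$ is the left side of the lemma. By convexity and Jensen's inequality,
$$\mathbb EB(1/2)=\mathbb EF(u/2+az)-\mathbb EF(az)\le\tfrac12\mathbb EF(u)+\tfrac12\mathbb EF(2az)-F(0).$$
Substituting this into the average of (10) proves the lemma. ∎

## Appendix C: Proof of Proposition 1

Let $\Psi(y)=\sum_B\Psi_B(y_B)$ be as in Definition 1, and write $\Gamma=\Gamma(n)$. Put
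$$a_0^2=128\,n\tau^2\ln(1/\tau)+\sigma^2\tau,\qquad b=\epsilon+2\Gamma+\Lambda\tau.$$
We track the loss at all smoothing scales at once:
$$D_j(a)=\frac1N\,\mathbb E[\Psi(f)-\Psi(y_j+az)],\qquad A_j=\sup_{a\ge a_0}\frac{a_0^2}{a^2}D_j(a),\qquad M_j=A_j+b.$$
The supremum is finite because $\Psi$ is Lipschitz.

By (6), $\mathbb E[y_j\mid\mathbf H,f]=f$. Jensen's inequality then gives $0\le D_j(0)\le D_j(a)$, so
$$\ell_j\le D_j(0)+2\Gamma\le M_j.$$
Assumption 2 gives $D_0(a)\le\kappa a^\beta+2\Gamma$. Since $\beta\le2$, we get $A_0\le\kappa a_0^\beta+2\Gamma$, which is the stated bound on $M_0$.

For the recursion, fix $j<t$ and $a\ge a_0$. Put $w=\alpha_j^2/\tau$ and $a'=(a^2+\alpha_j^2\sigma^2)^{1/2}$. Since $a^2\ge\sigma^2\tau$, we have $a'^2\le(1+w)a^2$.

*Fading.* Conditioning on the past and on $p_j$, Assumption 1 gives
$$\mathbb E\Psi(y_j-\alpha_je_j+az)\ge\mathbb E\Psi(y_j-\alpha_ju_j+a'z).$$

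*Switching.* Condition on the past, including $\mathbf H$, $f$ and $\mu_j$. Apply Lemma 3 at scale $a'$ to each function $\Psi_B(y_{j,B}+\cdot)$, in dimension $|B|\le n$. Summing over blocks and taking expectations,
$$\begin{aligned}&\mathbb E[\Psi(y_j+a'z)-\Psi(y_j-\alpha_ju_j+a'z)]\\&\quad\le2w\Big(\mathbb E[\Psi(y_j)-\Psi(y_j+u_j)]+\mathbb E[\Psi(y_j)-\Psi(y_j+2a'z)]+\Lambda N\tau\Big).\end{aligned}$$
No independence between blocks is needed, because $\Psi$ is a sum over blocks. By Lemma 2 and Definition 1, the first expectation on the right is at most $N(\epsilon+2\Gamma)$. The second equals $N(D_j(2a')-D_j(0))$, which is at most $ND_j(2a')$.

*Return toward $f$.* Applying the concavity of $\Psi$ to the convex combination in (6), and then the two bounds above, we obtain
$$D_{j+1}(a)\le(1-\omega)\big[D_j(a')+2wD_j(2a')+2wb\big]+\omega D_0(a).$$
Multiply by $a_0^2/a^2$ and take the supremum over $a\ge a_0$:
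$$A_{j+1}\le(1-\omega)\big[(1+w)(1+8w)A_j+2wb\big]+\omega A_0.$$
Adding $b$ to both sides and using $1+2w\le(1+w)(1+8w)\le e^{9w}$ completes the proof. ∎

## Appendix D: Proofs of Theorem 1, Corollary 1 and Theorem 2

The $e_t$ are martingale differences with $\mathbb Ee_{t,i}^2\le1+\sigma^2$.

*Theorem 1.* Rule (4) can be written as $(T-t-1)y_{t+1}=(T-t)y_t-y_t-e_t$. Summing over $t\le T-2$ gives
$$\sum_{t<T}(f-x_t)=\sum_{t<T}(y_t-\rho_t)-e_{T-1}.$$
The positive part is subadditive and $\mathbb Ex_t=\mathbb E\rho_t$. Therefore
$$T\,\mathbb EJ(\bar x;f)\ge\sum_{t<T}\mathbb EJ(\rho_t;y_t)-\Lambda\,\mathbb E\|e_{T-1}\|_1,$$
and so
$$\mathcal E_T\le\epsilon+\frac CT+\frac1T\sum_{t<T}\ell_t.\tag{11}$$

Fix $t$ and let $k=T-t$. Then $\alpha_j\le1/k$ for $j<t$, and $\sum_{j<t}\alpha_j^2\le2/k$. The Lipschitz property of $\Phi$ gives $\ell_t\le\Lambda\sqrt{2(1+\sigma^2)/k}$. For $k\ge2$, Proposition 1 with $\tau=1/k$ and $\omega=0$ gives $\ell_t\le e^{18}M_0$. The algorithm does not depend on $n$, so we may optimize $n$ separately for each $t$. This yields $\ell_t\le C(U(k)+\epsilon)$. Inserting both bounds in (11) proves the theorem. ∎

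*Corollary 1.* Taking $n=N$ in (7) gives $U(k)\le1/k+N\ln k/k^2$. Let $k_0=(N\ln2N)^{2/3}$. Use the bound $k^{-1/2}$ for $k\le k_0$ and the bound $U(k)$ otherwise. The sum in Theorem 1 is then at most $C(\sqrt{k_0}+N\ln(2N)/k_0+\ln T)$, as required. ∎

*Theorem 2.* Take $\tau=40/m\le1/2$. Then $\alpha_j\le\tau$ and $9\alpha_j^2/\tau\le0.45/m$, so
$$(1-\omega)e^{9\alpha_j^2/\tau}\le e^{-0.55/m}\le1-\frac1{2m}.$$
By Proposition 1 and induction, $M_t\le2M_0$ for all $t$. Hence $\ell_t\le C(U(m)+\epsilon)$.

Summing (5) over a window that starts at slot $t_0$ gives
$$\sum_t(f-x_t)=\sum_t(y_t-\rho_t)+m(y_{t_0+W}-y_{t_0}).$$
Also,
$$\mathbb E(y_{t,i}-f_i)^2\le\frac{1+\sigma^2}{m^2}\sum_{j\ge0}\Big(1-\frac1m\Big)^{2j}\le\frac{1+\sigma^2}{m}.$$
The boundary term thus has expected $\ell_1$ norm at most $CN\sqrt m$. The argument that led to (11) now gives the claim. ∎

## Appendix E: Proofs of Lemma 4 and Theorem 3

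*Lemma 4(i).* Given $\mathbf H$ and $p$, different receivers involve disjoint fading variables, so their rates are independent. Since $0\le x_i\le c_0\ln(1+e^{\theta_+}h_{ii})$, the centered rates $\xi_i$ are uniformly sub-Gaussian. In particular, $\mathbb E(\pm\xi_i-s)_+\le Ce^{-s^2/C}$ for $s\ge0$.

For a sufficiently large constant $\sigma$, this bound is at most $\mathbb E(\sigma z_i-s)_+$ for all $s\ge0$. For centered scalar variables, these inequalities imply domination under every convex function. Replacing the independent coordinates one at a time gives Assumption 1.

Next, write $r_i=c_0\mathbb E\ln(1+hY)$, where $h=h_{ii}$ and $Y\le e^{\theta_+}$ is independent of $h$ and proportional to $e^{\theta_i}$. This is smooth and convex in $\theta_i$, with derivative $c_0\mathbb E[hY/(1+hY)]\le r_i\le1$. The derivative is also at least $c\,c_0\mathbb EY\ge c\,r_i$, where $c=\mathbb E[h/(1+he^{\theta_+})]$.

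*Lemma 4(ii).* Tile $\mathbb R^d$ with cubic cells of side $L=(n/4\zeta)^{1/d}$, using a uniformly random offset. The transmitters in a cell form a block, except that a cell with more than $n$ transmitters is split into singletons. Let $r_i'$ be the rate of user $i$ when interference from other blocks is deleted, and put $\delta_i=\sup_p|r_i'-r_i|$. Deleting interference of power $v$ raises the logarithm by at most $\ln(1+v)\le v$. Hence
$$\delta_i\le\min\Big\{1,\;c_0\sum_{j\text{ outside the block of }i}G_{ji}\Big\}.$$

Condition on $X_i$ and the offset. The number of other transmitters in the cell of $i$ is binomial with mean at most $n/4$. By Chebyshev's inequality, the cell is split with probability at most $1/n$.

Let $s$ be the distance from $X_i$ to the boundary of its cell. By (8), the expected total gain from outside the cell is at most $C(1+s)^{d-\gamma}$. Under the random offset, $s$ has density at most $2d/L$. Since $\gamma-d>1$,
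$$\mathbb E\delta_i\le1/n+C/L\le Cn^{-1/d}.$$
Fix an offset for which $\sum_i\mathbb E\delta_i\le CNn^{-1/d}$.

Let $\Psi_B$ be the optimal score of block $B$ under the rates $r'$. It is concave and $\Lambda$-Lipschitz in the $\ell_1$ norm. Since $\mathcal P$ is a product set, $\sum_B\Psi_B$ is the optimal score of the whole network under $r'$. For any distribution on $\mathcal P$ and any $y$, the scores under $r$ and $r'$ differ by at most $(1+\Lambda)\sum_i\delta_i$. This proves (ii).

*Lemma 4(iii).* The product of exact block plans is optimal under $r'$. Applying the last comparison twice shows that its planning error under $r$ is at most $2(1+\Lambda)\sum_i\delta_i$. ∎

*Theorem 3.* Lemmas 1 and 4 give Assumptions 1 and 2, with $\beta=3/2$ in case (a) and $\beta=2$ in case (b). Put $v=\ln k/k^2$ and choose $n=\lceil v^{-\beta d/(\beta d+2)}\rceil$ in (7). Then
$$U(k)\le k^{-\beta/2}+Cv^{\beta/(\beta d+2)}.$$
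For $(\beta,d)=(3/2,2)$, $(2,2)$ and $(2,1)$, the exponent of $v$ is $3/10$, $1/3$ and $1/2$, respectively. In each case the second term dominates up to a constant. Summing over $k$ in Theorem 1 gives the three bounds. ∎

## Appendix F: Proof of Proposition 2

*Part (a).* Let $f$ equal the ergodic rate at full power, so that $\Phi(f)=f$. Full power maximizes every realized rate, and $J$ is increasing in the rate. Hence every policy has $\mathcal E_T\ge\Lambda\,\mathbb E(f-\bar x^{\rm full})_+$, where $\bar x^{\rm full}$ is the average rate at full power. By the central limit theorem, this is at least $c/\sqrt T$.

*Part (b).* Let $m\in[2T,4T)$ be a power of two, and arrange $N=m^2$ users into $m$ groups of size $m$. Take an $m\times m$ Hadamard matrix whose first row is constant. Let $\mathcal C$ consist of its other rows and their negatives. An allocation is any rate vector in $[0,1]^N$ whose group means are $\frac12+\frac14c_j$, $j=1,\dots,m$, for some $(c_j)\in\mathcal C$. Every allocation has sum-rate $N/2$.

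Let $\frac12+F_j$ be the mean requirement in group $j$, and put $\Sigma=\sum_jF_j$. The $F_j$ are independent and centered, with variance $s^2/m$, where $s^2=1/1200$. By Markov's inequality, the event
$$E=\{\|F\|_2\le1/4,\ |\Sigma|\le1\}$$
has probability greater than $3/4$.

On $E$, the Hadamard coefficients of $F-(\Sigma/m)\mathbf 1$ have absolute sum at most $\|F\|_2\le1/4$. So this vector is the mean of $(c_j/4)$ under some distribution on $\mathcal C$. For $(c_j)\in\mathcal C$, give user $i$ in group $j$ the rate $f_i-F_j+c_j/4\in[0,1]$. These are valid allocations with mean $f-(\Sigma/m)\mathbf 1$. Hence $\Phi(f)\ge N/2-\Lambda m\Sigma_+$.

Any schedule of $T$ slots has group means $\frac12+w_j$, where $w$ lies in the span of at most $T$ nonconstant rows. Its total shortfall is at least $m\sum_j(F_j-w_j)_+=\frac m2(\|F-w\|_1+\Sigma)$. Thus, on $E$,
$$\Phi(f)-J(\bar x;f)\ge\tfrac12\Lambda m\big(\|F-w\|_1-1\big).\tag{12}$$

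Fix $\delta\in(0,1/2)$. On $E$, any $w$ with $\|F-w\|_1\le\delta\sqrt m$ satisfies $\|w\|_1\le\sqrt m$. There are at most $2^m$ possible spans. In each, the $\ell_1$ ball of radius $\sqrt m$ has a $\delta\sqrt m$-net with at most $(3/\delta)^{m/2}$ points.

A log-concave density on the line is bounded by the reciprocal of its standard deviation [23, Lemma 5.5]. So $F$ has density at most $(\sqrt m/s)^m$. An $\ell_1$ ball of radius $2\delta\sqrt m$ has volume $(4\delta\sqrt m)^m/m!$ and therefore probability at most $(4e\delta/s)^m$. By a union bound, the probability that $E$ holds and some $w$ has $\|F-w\|_1\le\delta\sqrt m$ is at most $(8e\sqrt{3\delta}/s)^m$. This is below $1/4$ for a small absolute constant $\delta$.

With probability at least $1/2$, the left side of (12) is thus at least $\frac12\Lambda m(\delta\sqrt m-1)$ for every schedule. It is always nonnegative because $\bar x\in\mathcal R$. Dividing by $N=m^2$ proves the claim.

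*Part (c).* Let $p\in[0,\frac12]$, $r_1=p$ and $r_2=1-p-p^2/2$. Let $f_1$ and $f_2$ be independent and uniform on $[0.2,0.3]$ and $[0,0.25]$. User 1 has independent symmetric noise $\pm0.1$, and user 2 has none. The second requirement is always met, $\Phi(f)=1-f_1^2/2$, and $\lambda^\star(f)=(f_1,0)$.

Condition on $f$ and put $v_t=p_t-f_1$. For any policy,
$$\begin{aligned}\mathbb E[\Phi(f)-J(\bar x;f)]&=\mathbb E\Big[\frac1{2T}\sum_{t<T}v_t^2+f_1(\bar x_1-f_1)+\Lambda(f_1-\bar x_1)_+\Big]\\&\ge\frac1{2T}\sum_{t<T}\mathbb Ev_t^2+\frac15\mathbb E|\bar x_1-f_1|.\end{aligned}\tag{13}$$
The noise in the last slot forces $\mathbb E|\bar x_1-f_1|\ge0.1/T$, which gives the bound $c/T$.

Under DGD from either initialization, the second multiplier stays at zero. The first stays in $[0,\frac12]$ and equals $p_t$. Hence
$$v_{t+1}=(1-\eta)v_t-\eta\xi_{t,1},\qquad\bar x_1-f_1=\frac{v_0-v_T}{\eta T},\qquad\operatorname{Var}v_t\ge c\min\{\eta^2t,\eta\}.$$
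By symmetry and Khintchine's inequality, $\mathbb E|v_0-v_T|\ge c\sqrt{\operatorname{Var}v_T}$.

If $\eta T\le1$, then (13) is at least $c/\sqrt T$. If $\eta T>1$, it is at least $c(\eta+1/(\sqrt\eta\,T))\ge cT^{-2/3}$. When DGD starts at zero and $\eta T>1$, we also have $\mathbb E|v_0-v_T|\ge f_1(1-e^{-1})$. Then (13) is at least $c(\eta+1/(\eta T))\ge cT^{-1/2}$. ∎
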